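\documentclass[11pt]{amsart}
\usepackage[hmargin=0.9in,height=8.8in]{geometry}
\usepackage{amssymb,amsthm,times,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\supp}{supp}

\title[Scaling limits of the dual algorithm]{On scaling limits of the dual algorithm for optimal stopping when points are polar}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The dual algorithm of Egami and Koike builds a stopping set from the maximizers of an error function. Adding a point has no effect when points are polar, but the algorithm can still be run on an approximating random walk. We ask what it does as the mesh $h$ tends to zero, for a discount rate $q>0$, a continuous compactly supported reward $g\geq0$, and one new point per step. For walks that are reversible with respect to a constant or exponential weight and converge to a L\'evy process with polar points, the algorithm halted at a fixed gap $c$ solves, in the limit, the problem with reward $g-c$. Its points follow the Riesz measure of that problem. Their number has an explicit equivalent, which is also that of the smallest lattice set with loss at most $c$. For Brownian motion in dimension $d\geq2$ with drift and arbitrary compound Poisson jumps, a nearest-neighbor discretization of the diffusion part, and semiconvex $g$, we prove the same optimality without reversibility in the range $h^2\ll c\ll1$. In the plane, the number of steps is then equivalent to $(2\pi c)^{-1}\log(c/h^2)\,q\int v$, where $v$ is the value function.
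\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Optimal stopping; Duality gap; Greedy algorithms; Polar sets; Riesz measure; Gittins index.}

\section{Introduction}

\subsection{Problem setting and our goal}
Let $X$ be a L\'evy process in $\R^d$, let $q>0$, and let $g\geq0$ be continuous and compactly supported, with $\bar g:=\max g>0$. The value function and the stopping region are
\[
v(x)=\sup_\tau\E_x[e^{-q\tau}g(X_\tau)],\qquad \Gamma=\{v=g\},
\]
where $\tau$ ranges over stopping times. For a closed set $A$, put $T_A=\inf\{t>0:X_t\in A\}$ and $H_Af(x)=\E_x[e^{-qT_A}f(X_{T_A})]$, with no payoff on $\{T_A=\infty\}$.

Egami and Koike \cite{EK} call $\sup(g-H_Ag)$ the \textit{duality gap} of a set $A\subset\Gamma$. They reduce it by adding to $A$ the maximizers of $g-H_Ag$. We study the version that adds one maximizer per step, with ties broken arbitrarily:
\begin{equation}\label{eq:alg}
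A_0=\emptyset,\qquad x_{n+1}\in\arg\max(g-H_{A_n}g),\qquad A_{n+1}=A_n\cup\{x_{n+1}\}.
\end{equation}
The recursion ends when the gap is zero.

Suppose that points are polar, that is, $H_A1=0$ for finite $A$. This is so for Brownian motion in dimension $d\geq2$. Then \eqref{eq:alg} makes no progress. For multidimensional diffusions, \cite{EK} therefore takes convex hulls and assumes that $\Gamma$ is convex. In a computation, however, one often replaces $X$ by a random walk $X^h$ on $h\Z^d$, and for $X^h$ the recursion works without any convexity. Our goal is to find out what it computes as $h\to0$, and whether a better choice of points could be more efficient.

For the walk $X^h$, with value function $v^h$, the \textit{loss} of an arbitrary set $A\subset h\Z^d$ is
\begin{equation}\label{eq:loss}
D(A)=\sup(v^h-H_Ag).
\end{equation}
It equals the duality gap for subsets of the stopping region (Lemma \ref{lem:gap}). We compare
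\[
N_h(c)=\min\{n:D(A_n)\leq c\}\quad\text{with}\quad N_h^*(c)=\min\{|A|:D(A)\leq c\}.
\]
The answer involves the problems with lowered rewards. Let $v_c$ be the value function of $X$ for the reward $(g-c)_+$, and put
\[
\Gamma_c=\{v_c=g-c\},\qquad M(c)=q\int_{\R^d}v_c(x)\,dx.
\]
Let $\mu_c$ be the Riesz measure of $v_c$. Formally $\mu_c=(q-L)v_c$, where $L$ is the generator of $X$. It has mass $M(c)$ and is carried by $\Gamma_c$; see Lemma \ref{lem:conv}.

\subsection{Our motivation and contributions}
Given the Green function, $H_Ag$ is obtained from a linear system of size $|A|$. The number of points thus governs both the length of the run and the size of its output. The paper \cite{EK} gives no estimate of this number. We prove three results.

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every reversible Markov chain with bounded jump rates and every finitely supported reward, we bound the duality gap from both sides in terms of the total capacity of the selected points (Proposition \ref{prop:main}). The lower bound applies to every set of at most that capacity.

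\item Suppose that points are polar for $X$ and that the walks $X^h$ are reversible with respect to a weight $e^{\theta\cdot x}$. This covers symmetric L\'evy processes with polar points and multidimensional Brownian motion with drift. For fixed $c\in(0,\bar g)$,
\[
N_h(c)\sim N_h^*(c)\sim\frac{M(c)}{c}\,h^{-d}\int_0^\infty e^{-qt}\,\p_0[X^h_t=0]\,dt.
\]
The empirical distribution of the selected points tends to $\mu_c/M(c)$, and the payoff of the resulting rule tends to $v_c$ locally in $L^1$ (Proposition \ref{prop:limit}).

\item Let $X$ be Brownian motion in dimension $d\geq2$ with drift and arbitrary compound Poisson jumps, discretized as in Section \ref{sec:nonrev}, and let $g$ be semiconvex. If $c\to0$ and $c/h^2\to\infty$, then
\[
N_h(c)\sim N_h^*(c)\sim\frac{M(0)}{c}\times
\begin{cases}(2\pi)^{-1}\log(c/h^2),&d=2,\\ \gamma_d\,h^{2-d},&d\geq3,\end{cases}
\]
with an explicit constant $\gamma_d$ (Proposition \ref{prop:nonrev}). No reversibility is needed.
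\end{enumerate}

In these settings a single run, which never removes a point and does not know the target accuracy, is optimal including the leading constant. In the plane, a fixed accuracy for Brownian motion takes an order of $\log(1/h)$ of the $h^{-2}$ available points. This exact optimality fails for Brownian motion on the line. We do not know whether the upper bound in (ii) holds at fixed $c$ for the non-reversible processes in (iii).

Several earlier lines of work are close to ours. For undiscounted Brownian motion on an interval, \eqref{eq:alg} is the chord rule for approximating a concave function, whose rate and competitive ratio are studied in \cite{Rote,DDY}. For a reversible chain, \eqref{eq:alg} amounts to $f$-greedy interpolation \cite{SW} of the value function with the Green kernel. Its orders of convergence for a fixed kernel are studied in \cite{WSH,SWH}. We take from that literature the formula for the energy gained in one step, and we use it in the manner of \cite{DT}. Greedy energy points in an external field are known to be asymptotically optimal \cite{Lopez}. There the charges are equal and the limit is one fixed equilibrium measure. Here all charges are recomputed at each step, the error is measured in the supremum norm, and the limit moves with $c$.

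Sparse absorbing sets behave like a killing potential \cite{RT,CM}. For the Laplacian, the potential of given mass that optimizes the Dirichlet energy was found in \cite[Proposition 3.9]{BGRV}, and it has the form of our $\mu_c/c$. So the static optimum is known in that setting, and Lemma \ref{lem:upper} is a discrete counterpart of it. Optimal arrangements of many traps are also studied in \cite{BSV,GK}. Our contribution is to show that the greedy recursion follows the whole family of these optima. The sets $\Gamma_c$ are the level sets of a Gittins-type index \cite{Whittle,BF}, although that index does not appear in \eqref{eq:alg}.

Section \ref{sec:prelim} recalls some potential theory. Section \ref{sec:main} proves (i) and (ii), and Section \ref{sec:nonrev} proves (iii). Section \ref{sec:ex} contains an explicit example and two counterexamples. Routine facts on lattice approximation are proved in the Appendix.

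\section{Preliminaries}\label{sec:prelim}

Here and in Section \ref{sec:law}, $X$ is a continuous-time Markov chain on a countable set $E$. It has bounded jump rates, generator $L$, and an invariant measure $\pi$ with $0<\pi(x)<\infty$. The reward $g\geq0$ has finite non-empty support $K=\{g>0\}$. We keep the notation $v,v_c,\Gamma,\Gamma_c,H_A$ and $D(A)=\sup(v-H_Ag)$, and we write $\la f,\mu\ra=\sum_xf(x)\mu(x)$.

For $\lambda\geq0$, define
\[
G_\lambda(x,y)=\frac1{\pi(y)}\int_0^\infty e^{-(q+\lambda)t}\,\p_x[X_t=y]\,dt,\qquad
S_\lambda f(x)=\lambda\int_0^\infty e^{-(q+\lambda)t}\,\E_x[f(X_t)]\,dt,
\]
and $G_\lambda\mu=\sum_yG_\lambda(\cdot,y)\mu(y)$. The capacity of a point is $\kappa_\lambda(x)=1/G_\lambda(x,x)$. We treat $\kappa_\lambda$ as a measure, and call $\kappa_\lambda(A)=\sum_{a\in A}\kappa_\lambda(a)$ the \textit{total capacity} of $A$. The subscript is omitted when $\lambda=0$.

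A bounded function $u\geq0$ is \textit{excessive} if $(q-L)u\geq0$. Its \textit{Riesz measure} is $\omega(x)=\pi(x)(q-L)u(x)$. By the invariance of $\pi$ and the resolvent equation,
\begin{equation}\label{eq:riesz}
u=G\omega,\qquad \omega(E)=q\la u,\pi\ra,\qquad u-S_\lambda u=G_\lambda\omega.
\end{equation}
We use the following standard facts \cite{BG,Shiryaev}. If $u$ is excessive, then $H_Au$ is excessive, increases with $A$, is at most $u$, and has its Riesz measure on $A$. If $\omega\geq0$ is carried by a finite set $A$, then $G\omega=H_AG\omega$, and $G_\lambda\omega$ attains its maximum on $A$ (the maximum principle). The value function is the least excessive majorant of $g$, and $(q-L)v=0$ on $\{v>g\}$. Since $(q-L)v\leq0$ wherever $v=0$, the Riesz measure of $v$ is carried by $\{v=g>0\}$.

The chain is \textit{reversible} if $L$ is self-adjoint on $\ell^2(\pi)$. In that case $G_\lambda$ and $G-G_\lambda$ are symmetric positive semidefinite kernels, by the spectral theorem. The quadratic form $\cE_\lambda(f)=\la f\,(q+\lambda-L)f,\pi\ra$ then satisfies
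\begin{equation}\label{eq:cap}
\cE_\lambda(G_\lambda\mu)=\la G_\lambda\mu,\mu\ra,\qquad \cE_\lambda(f)\geq\kappa_\lambda(x)f(x)^2,
\end{equation}
for finitely supported signed measures $\mu$ and for $f\in\ell^2(\pi)$. The inequality is Cauchy--Schwarz for $f$ and $G_\lambda(\cdot,x)$.

\section{Main Result}\label{sec:main}
Section \ref{sec:law} estimates the gap for a fixed chain. Section \ref{sec:limit} passes to the limit along a family of random walks.

\subsection{A Two-Sided Estimate of the Duality Gap}\label{sec:law}
For $0\leq c\leq\bar g$, let $\nu_c$ be the Riesz measure of $v_c$ and let $m(c)=\nu_c(E)$. The measure $\nu_c$ is carried by $\Gamma_c\cap K$. For $\lambda>0$, put
\[
\eta(\lambda)=\sup(v-S_\lambda v)>0,\qquad \rho(\lambda)=\max_K\frac{\kappa_\lambda}{\kappa}\geq1.
\]

\begin{lemma}\label{lem:shift}
Let $0\leq b\leq c\leq\bar g$.
\begin{enumerate}[label=(\alph*)]
\item We have $v_c\leq v_b\leq v_c+c-b$ and $\Gamma_c\subset\Gamma_b$. In particular, $v=v_c+c$ on $\Gamma_c$.
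\item We have $v_c-S_\lambda v_c\leq\eta(\lambda)\leq\sup(g-S_\lambda g)$.
\item The map $c\mapsto m(c)/c$ is a decreasing homeomorphism from $(0,\bar g]$ onto $[0,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $v_c+c-b$ is an excessive majorant of $(g-b)_+$, and it equals $g-b$ on $\Gamma_c$. This gives (a).

Since $v_c\geq v-c$ with equality on $\Gamma_c$, and $S_\lambda1\leq1$, we have $G_\lambda\nu_c=v_c-S_\lambda v_c\leq v-S_\lambda v$ on $\Gamma_c$. Likewise $G_\lambda\nu_0\leq g-S_\lambda g$ on $\Gamma$. The maximum principle gives (b).

By (a) and dominated convergence, $m(c)=q\la v_c,\pi\ra$ is continuous and nonincreasing. It vanishes only at $c=\bar g$, so (c) follows.
\end{proof}

\begin{definition}
The \textit{gap profile} $\psi:[0,\infty)\to(0,\bar g]$ is the inverse of $c\mapsto m(c)/c$. Thus $c=\psi(t)$ is the solution of $m(c)=ct$.
\end{definition}

The maximizers in \eqref{eq:alg} are shown in \cite{EK} to lie in $\Gamma$. The majorant used there also gives a more precise location.

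\begin{lemma}\label{lem:gap}
\begin{enumerate}[label=(\alph*)]
\item For every $A\subset E$, we have $D(A\cap K)\leq D(A)$. If $D(A)\leq c\leq\bar g$, then $H_Av\geq v_c$.
\item If $A\subset\Gamma$, then $D(A)=\sup(g-H_Ag)$. If this number is positive, it is attained, and every maximizer lies in $(\Gamma_{D(A)}\cap K)\setminus A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Stopping outside $K$ pays nothing, so $H_{A\cap K}g\geq H_Ag$. If $D(A)\leq c$, then $H_Av\geq H_Ag\geq v-c\geq g-c$. Since $H_Av$ is excessive, (a) follows.

For (b), note that $H_Ag=H_Av$ and that $e:=\sup(g-H_Ag)\geq0$. Hence $H_Ag+e$ is an excessive majorant of $g$, and $D(A)\leq e\leq D(A)$. If $e>0$, the supremum is attained, necessarily in the finite set $K\setminus A$. At a maximizer $x$, part (a) gives $g(x)-e=H_Av(x)\geq v_e(x)$. So $x\in\Gamma_e$.
\end{proof}

It follows that $A_n\subset\Gamma\cap K$, that $D_n:=D(A_n)$ is nonincreasing, and that \eqref{eq:alg} ends after at most $|K|$ steps. The following proposition is the central estimate.

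\begin{proposition}\label{prop:main}
Suppose that the chain is reversible. Let $n\geq1$ satisfy $D_{n-1}>0$, let $\lambda>0$, and put
\[
t=\kappa(A_n),\qquad c=\psi(t),\qquad \delta=\rho(\lambda)\Big(1+\frac{\eta(\lambda)}c\Big)^2-1.
\]
Then
\begin{equation}\label{eq:main}
(1-\delta)\,c\ \leq\ \inf_{\kappa(A)\leq t}D(A)\ \leq\ D_n\ \leq\ D_{n-1}\ \leq\ (1+\sqrt\delta)\,c.
\end{equation}
\end{proposition}

The error $\delta$ is small when there is a time scale $1/\lambda$ with two properties. Waiting that long costs much less than $c$, and most of the time spent at the starting point is spent before it. The proof rests on four lemmas. The first does not need reversibility; the other three assume it.

\begin{lemma}\label{lem:charge}
Let $A$ be finite and let $\omega$ be the Riesz measure of $H_Av$. Then
\[
\omega(a)\leq\big(D(A)+\eta(\lambda)\big)\kappa_\lambda(a),\qquad a\in A.
\]
\end{lemma}
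\begin{proof}
Put $u=H_Av$. Then $u(a)=v(a)$ and $0\leq v-u\leq D(A)$. By \eqref{eq:riesz},
\[
G_\lambda(a,a)\omega(a)\leq G_\lambda\omega(a)=(v-S_\lambda v)(a)+S_\lambda(v-u)(a)\leq\eta(\lambda)+D(A).\qedhere
\]
\end{proof}

Put $I(c)=\la v_c,\nu_c\ra$ and $F(t)=\int_0^t\psi(s)^2\,ds$. The function $F$ is increasing and concave.

\begin{lemma}\label{lem:F}
If $c=\psi(t)$, then $F(t)=I(c)+tc^2=\la v_c,\nu_0\ra$.
\end{lemma}
\begin{proof}
By symmetry and Lemma \ref{lem:shift}(a),
\[
\la v_c,\nu_0\ra=\la v,\nu_c\ra=I(c)+c\,m(c)=I(c)+tc^2.
\]
Call this number $\tilde F(t)$. For $b\in[0,\bar g]$, we have
\[
\la v_b,\nu_c\ra\geq\la g-b,\nu_c\ra=I(c)+(c-b)ct.
\]
Since $G$ is positive semidefinite, $I(b)\geq2\la v_b,\nu_c\ra-I(c)\geq I(c)+2(c-b)ct$. Equivalently,
\[
I(b)+tb^2\geq\tilde F(t)+t(b-c)^2.
\]
Thus $\tilde F(t)=\min_b\{I(b)+tb^2\}$, with minimizer $\psi(t)$. For $s<t$, this implies
\[
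(t-s)\psi(t)^2\leq\tilde F(t)-\tilde F(s)\leq(t-s)\psi(s)^2.
\]
As $\psi$ is continuous and $\tilde F(0)=I(\bar g)=0$, we obtain $\tilde F=F$.
\end{proof}

For a finite set $A$ with $H_Av=G\omega$, define its \textit{energy} by
\begin{equation}\label{eq:W}
W(A)=\la G\omega,\omega\ra=\la v,\omega\ra=\la H_Av,\nu_0\ra.
\end{equation}
We show that no set of total capacity $t$ has energy much above $F(t)$, and that the algorithm always reaches $F(t)$.

\begin{lemma}\label{lem:upper}
For finite $A$ and $c\in[0,\bar g]$, we have $W(A)\leq I(c)+(c+\eta(\lambda))^2\kappa_\lambda(A)$.
\end{lemma}
\begin{proof}
Write $\eta=\eta(\lambda)$ and $B(\mu,\mu')=\la(G-G_\lambda)\mu,\mu'\ra$. Lemma \ref{lem:shift} gives $v\leq S_\lambda v_c+c+\eta$, and $S_\lambda v_c=(G-G_\lambda)\nu_c$. Hence
\[
W(A)\leq B(\nu_c,\omega)+(c+\eta)\omega(A).
\]
Dropping the off-diagonal terms of $\la G_\lambda\omega,\omega\ra$, which are nonnegative, gives
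\[
W(A)\geq B(\omega,\omega)+\sum_{a\in A}\frac{\omega(a)^2}{\kappa_\lambda(a)}.
\]
Subtracting the second inequality from twice the first, we get
\[
W(A)\leq2B(\nu_c,\omega)-B(\omega,\omega)+\sum_{a\in A}\Big(2(c+\eta)\omega(a)-\frac{\omega(a)^2}{\kappa_\lambda(a)}\Big).
\]
Since $B$ is positive semidefinite, the first two terms are together at most $B(\nu_c,\nu_c)\leq I(c)$. Each summand is at most $(c+\eta)^2\kappa_\lambda(a)$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $t_k=\kappa(A_k)$ and suppose that $D_{n-1}>0$. Then
\[
W(A_n)\geq F(s)+(t_n-s)D_{n-1}^2,\qquad0\leq s\leq t_n.
\]
\end{lemma}
\begin{proof}
Write $W_k=W(A_k)$ and $H_{A_k}v=G\omega_k$, and let $k<n$. The function $\phi=G(\omega_{k+1}-\omega_k)$ vanishes on $A_k$, so $\la\phi,\omega_k\ra=0$. It equals $D_k$ at $x_{k+1}$. By \eqref{eq:cap},
\begin{equation}\label{eq:gain}
W_{k+1}-W_k=\cE(\phi)\geq(t_{k+1}-t_k)D_k^2.
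\end{equation}
Let $s_k$ be defined by $\psi(s_k)=D_k$. From \eqref{eq:W} and Lemmas \ref{lem:gap}(a) and \ref{lem:F},
\[
W_k\geq\la v_{D_k},\nu_0\ra=F(s_k).
\]
Suppose that $W_k\geq F(t_k)$, which is true for $k=0$, and put $r=\max(s_k,t_k)$. Then $W_k\geq F(r)$ and $D_k^2\geq\psi(r)^2=F'(r)$. As $F$ is concave and increasing,
\begin{equation}\label{eq:tangent}
W_k+zD_k^2\geq F(r+z)\geq F(t_k+z),\qquad z\geq0.
\end{equation}
With \eqref{eq:gain}, this gives $W_{k+1}\geq F(t_{k+1})$. By induction, \eqref{eq:tangent} holds for all $k<n$.

Now choose $k<n$ with $t_k\leq s\leq t_{k+1}$. Summing \eqref{eq:gain} gives
\[
W_n\geq W_k+(s-t_k)D_k^2+(t_n-s)D_{n-1}^2,
\]
and \eqref{eq:tangent} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Write $\eta=\eta(\lambda)$ and $\rho=\rho(\lambda)$. Let $\kappa(A)\leq t$. For the first inequality we may assume that $A\subset K$ and $D(A)\leq c$. Then $H_Av\geq v_c$, so \eqref{eq:riesz} and Lemma \ref{lem:charge} give
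\[
ct=m(c)\leq\omega(A)\leq(D(A)+\eta)\rho t.
\]
Therefore $D(A)/c\geq1/\rho-\eta/c\geq1-(\rho-1)-\eta/c\geq1-\delta$.

The two middle inequalities are clear. For the last, Lemmas \ref{lem:F} and \ref{lem:upper} give $W(A_n)\leq F(t)+\delta c^2t$. For $0<z\leq t$, we have $z\psi(z)=m(\psi(z))\leq m(c)=ct$. Hence $F(t)-F(s)\leq c^2t(t-s)/s$ for $0<s<t$. Lemma \ref{lem:lower} now yields
\[
D_{n-1}^2\leq c^2\Big(\frac ts+\frac{\delta t}{t-s}\Big).
\]
At $s=t/(1+\sqrt\delta)$, the right-hand side equals $c^2(1+\sqrt\delta)^2$.
\end{proof}

\subsection{The Scaling Limit}\label{sec:limit}
From now on, $X$ and $g$ are as in the Introduction. Let $X^h$ be compound Poisson processes on $h\Z^d$ such that, starting from the origin, $X^h_1\to X_1$ in law as $h\to0$. Lattice quantities carry an index $h$ when they could be confused with those of $X$. Put
\[
U_h=\int_0^\infty e^{-qt}\,\p_0[-X^h_t\in\cdot\,]\,dt,\qquad
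\ell_h(\lambda)=h^{-d}\int_0^\infty e^{-(q+\lambda)t}\,\p_0[X^h_t=0]\,dt,
\]
and define $U$ from $X$ in the same way.

The constant measure $\pi\equiv h^d$ is always invariant. For this choice, $\kappa_\lambda\equiv1/\ell_h(\lambda)$, and the relation $u=G\omega$ becomes
\begin{equation}\label{eq:convolution}
h^d\sum_xu(x)\delta_x=U_h*\omega.
\end{equation}
We write $\mu^h_c$ for the corresponding Riesz measure of $v^h_c$. If $\pi(x)=h^de^{\theta\cdot x}$ is also invariant, then using it multiplies capacities and Riesz measures by $e^{\theta\cdot x}$. It changes neither $\eta_h(\lambda)$ nor $\rho_h(\lambda)=\ell_h(0)/\ell_h(\lambda)$.

\begin{proposition}\label{prop:limit}
Suppose that points are polar for $X$, and that for some $\theta\in\R^d$ every $X^h$ is reversible with respect to $h^de^{\theta\cdot x}$. Fix $c\in(0,\bar g)$, and let $A^h$ be the set given by \eqref{eq:alg} after $N_h(c)$ steps. Then, as $h\to0$,
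\[
N_h(c)\sim N_h^*(c)\sim\frac{M(c)}c\,\ell_h(0),\qquad
\frac1{N_h(c)}\sum_{a\in A^h}\delta_a\to\frac{\mu_c}{M(c)}\quad\text{weakly}.
\]
Moreover, $h^d\sum_{x\in B\cap h\Z^d}|H_{A^h}g(x)-v_c(x)|\to0$ for every bounded set $B$.
\end{proposition}

We first show that the lower bound on the number of points can only be attained by one limiting distribution. This lemma needs no reversibility and is used again in Section \ref{sec:nonrev}.

\begin{lemma}\label{lem:rigid}
Let $c_h,Z_h,\lambda_h$ be positive numbers such that
\[
c_h\to c\in[0,\bar g),\qquad\eta_h(\lambda_h)=o(c_h),\qquad\ell_h(\lambda_h)\geq(1-o(1))Z_h.
\]
Let $A^h\subset h\Z^d\cap\{g>0\}$ satisfy $D(A^h)\leq c_h$, and put $\sigma_h=(c_h/Z_h)\sum_{a\in A^h}\delta_a$.
\begin{enumerate}[label=(\alph*)]
\item We have $\liminf\sigma_h(\R^d)\geq M(c)$. Consequently, $\liminf c_hN_h^*(c_h)/Z_h\geq M(c)$.
\item Suppose that $\limsup\int e^{\theta\cdot x}d\sigma_h\leq\int e^{\theta\cdot x}d\mu_c$ for some $\theta$, and that either $c=0$ or $\int e^{\theta\cdot x}dU<\infty$. Then $\sigma_h\to\mu_c$ weakly, and $h^d\sum_x|H_{A^h}v^h-v^h_{c_h}|(x)\to0$.
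\end{enumerate}
\end{lemma}
\begin{proof}
Take $\pi\equiv h^d$, and let $\omega_h$ be the Riesz measure of $H_{A^h}v^h$. By Lemma \ref{lem:charge}, $\omega_h\leq(1+o(1))\sigma_h$. For (a) it suffices to consider subsequences along which the masses of $\sigma_h$ are bounded, and in (b) they are bounded by assumption. All these measures are carried by $\supp g$. So we may assume that $\sigma_h\to\sigma$ and $\omega_h\to\omega\leq\sigma$ weakly.

Lemma \ref{lem:gap} gives $v^h_{c_h}\leq H_{A^h}v^h\leq v^h$. By \eqref{eq:convolution} and Lemma \ref{lem:conv}(b),
\begin{equation}\label{eq:order}
U*\mu_c\leq U*\omega\leq U*\mu_0.
\end{equation}
Comparing total masses gives $\sigma(\R^d)\geq\omega(\R^d)\geq M(c)$. The bound on $N_h^*$ follows because, by Lemma \ref{lem:gap}(a), a smallest set lies in $\{g>0\}$.

For (b), we claim that $U*\omega=U*\mu_c$. If $c=0$, this is \eqref{eq:order}. Otherwise, since exponential moments multiply under convolution,
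\[
\int e^{\theta\cdot x}\,d(U*\omega)\leq\int e^{\theta\cdot x}\,d(U*\mu_c)<\infty,
\]
and the claim again follows from \eqref{eq:order}. The uniqueness in Lemma \ref{lem:conv}(b) gives $\omega=\mu_c$. Then $\sigma\geq\mu_c$, and the assumption forces $\sigma=\mu_c$. Finally, the sum in (b) equals $(\omega_h(\R^d)-\mu^h_{c_h}(\R^d))/q$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
By Lemma \ref{lem:conv}(a) and (c), we can let $\lambda_h\to\infty$ so slowly that $\eta_h:=\eta_h(\lambda_h)\to0$ and $\rho_h:=\rho_h(\lambda_h)\to1$. Apply Proposition \ref{prop:main} with $\pi(x)=h^de^{\theta\cdot x}$ and $n=N_h(c)$. With $t_h=\kappa(A^h)$ and $b_h=\psi_h(t_h)\leq\bar g$, it gives
\[
c<D_{n-1}\leq b_h+\big(\rho_h(b_h+\eta_h)^2-b_h^2\big)^{1/2}=b_h+o(1).
\]
Hence $b_h':=\min(b_h,c)\to c$. By Lemma \ref{lem:conv}(b),
\[
\frac1{\ell_h(0)}\sum_{a\in A^h}e^{\theta\cdot a}=t_h=\frac{m_h(b_h)}{b_h}\leq\frac{m_h(b_h')}{b_h'}\longrightarrow\frac1c\int e^{\theta\cdot x}\,d\mu_c.
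\]
Reversibility gives $e^{-\theta\cdot x}\p_0[X^h_t=x]=\p_0[X^h_t=-x]$. So $\int e^{\theta\cdot x}dU_h=1/q$, and $\int e^{\theta\cdot x}dU\leq1/q$ by Fatou's lemma.

Lemma \ref{lem:rigid} therefore applies with $c_h=c$ and $Z_h=\ell_h(0)$. Part (b) gives the equivalent of $N_h(c)$ and the limiting distribution. Part (a) and $N_h^*\leq N_h$ give the equivalent of $N_h^*(c)$. The last assertion follows from (b), because $H_{A^h}g=H_{A^h}v^h$ and $v^h_c\to v_c$ uniformly.
\end{proof}

\begin{remark}
Lemma \ref{lem:rigid}(b) with $\theta=0$ shows that the sets attaining $N_h^*(c)$ have the same limiting distribution as the greedy sets. Since $\mu_c$ is carried by $\Gamma_c$, both concentrate on the stopping region for the reward $g-c$.
\end{remark}

\section{Non-Reversible Case}\label{sec:nonrev}
We now let the accuracy improve with the mesh, and we allow jumps that destroy reversibility. Let $d\geq2$, and let $X$ be a standard Brownian motion with drift $b\in\R^d$, plus an independent compound Poisson process with rate $\Lambda\geq0$ and an arbitrary jump law $J$. Any nondegenerate covariance reduces to this case by a linear change of variables.

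Let $Y^h$ be the walk that jumps by $\pm he_i$ at rate $e^{\pm hb_i}/(2h^2)$, and let $L^0_h$ be its generator. Let $J_h$ be laws on $h\Z^d$ converging weakly to $J$, and write $J_hf(x)=\sum_zJ_h(z)f(x+z)$. We take for $X^h$ the walk with generator
\[
L_hf=L^0_hf+\Lambda(J_hf-f).
\]
Put $P(s)=(e^{-s}\mathrm I_0(s))^d$, where $\mathrm I_0$ is the modified Bessel function. This is the probability that the walk with $h=1$ and $b=0$ is at its starting point at time $s$, and $P(s)\sim(2\pi s)^{-d/2}$ as $s\to\infty$. For $d\geq3$, let $\gamma_d=\int_0^\infty P(s)\,ds$.

\begin{proposition}\label{prop:nonrev}
Suppose that $g$ is semiconvex, that is, $g+C|x|^2$ is convex for some $C$. Let $c_h\to0$ with $c_h/h^2\to\infty$, and put
\[
Z_h=\frac1{2\pi}\log\frac{c_h}{h^2}\quad(d=2),\qquad Z_h=\gamma_d\,h^{2-d}\quad(d\geq3).
\]
Then
\[
N_h(c_h)\sim N_h^*(c_h)\sim\frac{M(0)}{c_h}\,Z_h,
\]
and the empirical distribution of the first $N_h(c_h)$ points of \eqref{eq:alg} tends weakly to $\mu_0/M(0)$.
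\end{proposition}

\begin{remark}
The lower limit on $c_h$ has the right order for $d\geq3$. If $c_h=o(h^2)$, then $Z_h/c_h$ is of larger order than the number of lattice points in $\supp g$.
\end{remark}

\begin{proof}
Write $c=c_h$, $N=N_h(c)$, $K=h\Z^d\cap\{g>0\}$, $\theta=2b$ and $\pi(x)=h^de^{\theta\cdot x}$. The walk $Y^h$ is reversible with respect to $\pi$. In this proof, $G_\lambda$, $\kappa_\lambda$, $\cE_\lambda$ and $H^0_A$ refer to $Y^h$ with discount rate $q+\Lambda$. The objects $v^h$, $\eta_h$, $\ell_h$, $H_A$, $A_k$ and $D_k$ still refer to $X^h$. Constants $C$ do not depend on small $h$ or on the parameters $\beta,i,j,z$ below.

\smallskip
\textit{Step 1: Reduction.} We have $\kappa_\lambda(x)=e^{\theta\cdot x}/\ell^0(\lambda)$, where
\[
\ell^0(\lambda)=h^{2-d}\int_0^\infty e^{-(q+\Lambda+a_h+\lambda)h^2s}P(s)\,ds,\qquad
a_h=\sum_{i=1}^d\frac{\cosh(hb_i)-1}{h^2}=O(1).
\]
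It follows that
\begin{equation}\label{eq:slow}
\ell^0(z/c)\sim Z_h\ \text{ for fixed }z>0,\qquad
\ell^0(2^{-j}/c)\leq C(1+j)Z_h\ \text{ for all }j\geq0.
\end{equation}
The first relation comes from the asymptotics of $P$. For the second, $P(s)\leq C/s$ and Frullani's integral give $\ell^0(2^{-j}/c)-\ell^0(1/c)\leq Cjh^{2-d}\leq CjZ_h$.

Let $f=(q-L_h)v^h\geq0$. This function vanishes outside $\{v^h=g>0\}$, and on that set $f\leq(q-L_h)g$. Since $g$ is semiconvex with compact support, it is also Lipschitz, and $(q-L_h)g\leq C$. Thus $f\leq C$ and $\eta_h(\lambda)\leq C/\lambda$. Also $\ell_h(\lambda)\geq\ell^0(\lambda)$, as one sees by keeping only the paths without a $J_h$-jump. So the hypotheses of Lemma \ref{lem:rigid} hold with $\lambda_h=z_h/c$, where $z_h\to\infty$ slowly enough. Put
\[
y_k=\frac c{Z_h}\sum_{a\in A_k}e^{\theta\cdot a},\qquad\bar m=\int e^{\theta\cdot x}\,d\mu_0>0.
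\]
By Lemma \ref{lem:rigid}, it suffices to prove that $\limsup y_N\leq\bar m$.

\smallskip
\textit{Step 2: The gain in one step.} Let $\nu=f\pi$. Its mass tends to $\bar m$ by Lemma \ref{lem:conv}(b). Define
\[
V_k\phi(x)=\E_x\int_0^{T_{A_k}}e^{-(q+\Lambda)t}\phi(Y^h_t)\,dt,\qquad w_k=V_kf,\qquad r_k=v^h-H_{A_k}v^h,
\]
where the hitting time in $V_k$ is that of $Y^h$. The function $r_k$ vanishes on $A_k$ and satisfies $(q+\Lambda-L_h^0)r_k=f+\Lambda J_hr_k$ elsewhere. Hence $r_k=w_k+\Lambda V_kJ_hr_k$. Since $0\leq r_k\leq D_k$,
\begin{equation}\label{eq:compare}
0\leq w_k\leq r_k\leq w_k+\Lambda D_kV_k1.
\end{equation}
We also have $w_k=G\nu-H^0_{A_k}G\nu=G(\nu-\omega_k)$ for a measure $\omega_k\geq0$ on $A_k\subset K$. Therefore $w_k=H^0_Kw_k\leq D_kH^0_K1$.

The sums $\la H^0_K1,\pi\ra$ are bounded in $h$. Indeed, $H^0_K1$ is dominated by the value function of $Y^h$ for a fixed continuous compactly supported reward that is at least $1$ on $\supp g$. To that value function we apply \eqref{eq:riesz} and Lemma \ref{lem:conv}(b). Thus
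\begin{equation}\label{eq:L1}
\la w_k,\pi\ra\leq CD_k.
\end{equation}

Let $\alpha=q/(q+\Lambda)$. For a fixed $\beta>0$, put
\[
R_k=\la w_k,\nu\ra+\frac{2\beta}\alpha\la w_k,\pi\ra.
\]
For small $h$, we have
\begin{equation}\label{eq:Rupper}
0\leq R_k\leq m_\beta D_k,\qquad m_\beta:=\bar m+C\beta.
\end{equation}
We claim that, whenever $D_k>0$ and $2\Lambda D_k\leq\beta$,
\begin{equation}\label{eq:Rgain}
R_k-R_{k+1}\geq D_k^2\,\kappa_{\beta/D_k}(x_{k+1})=\frac{D_k^2}c\,\frac{Z_h}{\ell^0(\beta/D_k)}\,(y_{k+1}-y_k).
\end{equation}
Write $x=x_{k+1}$, $D=D_k$, $w=w_k(x)$, $\tau=V_k1(x)$ and $p=H^0_{A_{k+1}}1_{\{x\}}$. The strong Markov property gives $w_k-w_{k+1}=wp$. Let $G'$ be the Green kernel of $Y^h$ killed on $A_k$, with discount rate $q+\Lambda$. It is symmetric, and $G'(\cdot,x)=G'(x,x)p$. Hence $\cE(p)=1/G'(x,x)$, and
\[
\la p,\nu\ra=w\,\cE(p),\qquad\la p,\pi\ra=\tau\,\cE(p).
\]
It follows that $R_k-R_{k+1}=(w^2+2\beta w\tau/\alpha)\,\cE(p)$.

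Since $r_k(x)=D$, \eqref{eq:compare} gives $0\leq D-w\leq\Lambda D\tau$. So $w^2\geq D^2-2\Lambda D^2\tau\geq D^2-\beta D\tau$. As $\tau\leq1/(q+\Lambda)$, we also have $w\geq\alpha D$. Using $0\leq p\leq1$, we obtain
\[
R_k-R_{k+1}\geq(D^2+\beta D\tau)\,\cE(p)=D^2\cE(p)+\beta D\la p,\pi\ra\geq D^2\cE_{\beta/D}(p).
\]
Now \eqref{eq:cap} and $p(x)=1$ prove \eqref{eq:Rgain}.

\smallskip
\textit{Step 3: The early steps.} Take $\beta=1+2\Lambda\bar g$, so that \eqref{eq:Rgain} applies at every step. Consider the consecutive indices $k$ with $2^jc<D_k\leq2^{j+1}c$. At the first of them, $R_k\leq C2^jc$. By \eqref{eq:slow} and \eqref{eq:Rgain}, each of them lowers $R_k$ by at least $4^jc\,(y_{k+1}-y_k)/(C(1+j))$. Together they therefore raise $y_k$ by at most $C(1+j)2^{-j}$. Summing over $j\geq i$ gives
\begin{equation}\label{eq:early}
y_{N_h(2^ic)}\leq C(1+i)2^{-i},\qquad i\geq0.
\end{equation}
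In particular, $y_N$ is bounded. Suppose, for a contradiction, that $y_N\to y>\bar m$ along a subsequence. We work along that subsequence from now on.

\smallskip
\textit{Step 4: A lower bound at the last step.} Let $\beta>0$ be arbitrary and write $\omega=\omega_N$. By \eqref{eq:riesz} and \eqref{eq:L1},
\[
\omega(A_N)=\nu(K)-(q+\Lambda)\la w_N,\pi\ra\longrightarrow\bar m.
\]
We have $w_N=0$ on $A_N$, the kernel $G-G_\lambda$ is positive semidefinite, and $G_\lambda\nu\leq C/\lambda$. Therefore
\begin{align*}
R_N&\geq\la G(\nu-\omega),\nu-\omega\ra\geq\la G_\lambda(\nu-\omega),\nu-\omega\ra\\
&\geq\sum_{a\in A_N}\frac{\omega(a)^2}{\kappa_\lambda(a)}-2\la G_\lambda\nu,\omega\ra
\geq\frac{\omega(A_N)^2}{\kappa_\lambda(A_N)}-\frac C\lambda.
\end{align*}
For $\lambda=z/c$, \eqref{eq:slow} gives $c\,\kappa_\lambda(A_N)\to y$. Letting $h\to0$ and then $z\to\infty$, we find
\begin{equation}\label{eq:Rlower}
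\liminf R_N/c\geq\bar m^2/y.
\end{equation}

\smallskip
\textit{Step 5: Conclusion.} Fix $\beta>0$ and $i\geq0$, and put $Q_k=R_k/c$. For $N_h(2^ic)\leq k<N$, we have $c<D_k\leq2^ic$. So \eqref{eq:Rgain} applies once $h$ is small, and $D_k/c\geq\max(1,Q_k/m_\beta)$ by \eqref{eq:Rupper}. With \eqref{eq:slow}, this gives, uniformly in these $k$,
\[
(1-o(1))(y_{k+1}-y_k)\leq(Q_k-Q_{k+1})\min\Big(1,\frac{m_\beta}{Q_k}\Big)^2\leq\int_{Q_{k+1}}^{Q_k}\min\Big(1,\frac{m_\beta}Q\Big)^2dQ.
\]
Sum over $k$ and use \eqref{eq:early} and \eqref{eq:Rlower}. Since $\bar m^2/y<m_\beta$,
\[
y-C(1+i)2^{-i}\leq\int_{\bar m^2/y}^\infty\min\Big(1,\frac{m_\beta}Q\Big)^2dQ=2m_\beta-\frac{\bar m^2}y.
\]
Letting $i\to\infty$ and $\beta\to0$ gives $(y-\bar m)^2\leq0$. This contradicts $y>\bar m$.
\end{proof}

\section{Examples}\label{sec:ex}
The first example makes the limit explicit. The other two show what can happen when a hypothesis is dropped.

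\subsection{Planar Brownian Motion}
Let $X$ be standard Brownian motion in $\R^2$, approximated by the walk $Y^h$ with $b=0$, and let $g(x)=(1-|x|^2)_+$. This is the rotationally symmetric case of the example in \cite[Section 5.3]{EK}. Put $k=\sqrt{2q}$. For $0\leq c<1$, let $R=R(c)>0$ solve
\[
1-c-R^2=\frac{2R\,\mathrm K_0(kR)}{k\,\mathrm K_1(kR)},
\]
where $\mathrm K_0$ and $\mathrm K_1$ are modified Bessel functions. A solution exists by continuity.

Consider the function equal to $1-c-|x|^2$ on $\{|x|\leq R\}$ and to the matching multiple of $\mathrm K_0(k|x|)$ outside. It is $C^1$ and excessive. It majorizes $(g-c)_+$ because $\mathrm K_0$ is positive and convex, and it is the payoff of stopping in the disc. So it equals $v_c$, and
\[
\mu_c(dx)=\big(2+q(1-c-|x|^2)\big)1_{\{|x|\leq R\}}\,dx.
\]
The reward is semiconvex. Propositions \ref{prop:limit} and \ref{prop:nonrev} give
\[
N_h(c)\sim N_h^*(c)\sim\frac{R^2}{2c}\Big(2+q\Big(1-c-\frac{R^2}2\Big)\Big)\log\frac c{h^2},
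\]
both for fixed $c\in(0,1)$ and for $c\to0$ with $c/h^2\to\infty$. As the gap falls, the selected points fill a growing disc with the density above.

\subsection{Brownian Motion on the Line}
Polarity cannot be omitted from Proposition \ref{prop:limit}. Let $d=1$ and $q=1/2$, let $1/h$ be an integer, and let $X^h$ jump by $\pm h$ at rate $1/(2h^2)$ each. Take $g(x)=1-|x|/10$ for $|x|\leq1$ and $g(x)=0.9\,(2-|x|)_+$ otherwise. We have $\E_x[e^{-qT_{\{0\}}}]=e^{-k_h|x|}$, where $k_h\leq1$ and $k_h\to1$.

The algorithm first selects $0$. After two steps, one of the two open half-lines still contains no selected point. So $D_2\geq0.9-e^{-k_h}>1/2$ for small $h$.

On the other hand, $H_{\{-1,1\}}g=0.9\,H_{\{-1,1\}}1$ is excessive. It majorizes $g$ outside $[-1,1]$ and is at least $0.9/\cosh1$ inside. As in Lemma \ref{lem:gap}, $D(\{-1,1\})\leq1-0.9/\cosh1<1/2$. Hence $N_h(1/2)\geq3$ and $N_h^*(1/2)\leq2$ for all small $h$.

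\subsection{A One-Directional Walk}
Reversibility cannot be omitted from Proposition \ref{prop:main}. Let $1/h$ be an integer and let the chain jump by $+h$ at rate $1/h$. Take $q=1$, $\pi\equiv h$ and $g(x)=(1-|x|)_+$.

Once $0$ has been selected, $H_{A_n}g(x)=(1+h)^{-|x|/h}\geq g(x)$ for $x\leq0$, while $H_{A_n}g=0$ to the right of $A_n$. The algorithm therefore selects $0,h,2h,\dots$, and $D_n=1-nh$.

Here $\kappa_\lambda=1+(1+\lambda)h$ and $(q-L)g\leq2$. So $\rho(\lambda)\leq1+\lambda h$, $\eta(\lambda)\leq2/\lambda$, $m(0)\leq4$ and $\psi(\kappa(A_n))\leq4/n$. With $\lambda=h^{-1/2}$, the upper bound in \eqref{eq:main} would give $\limsup_{h\to0}D_n\leq4/n$. This is false for $n\geq5$.

\appendix
\section{Convergence of the lattice problems}

\begin{lemma}\label{lem:conv}
Let $X^h$ and $X$ be as at the beginning of Section \ref{sec:limit}. No reversibility is assumed.
\begin{enumerate}[label=(\alph*)]
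\item We have $\lim_{\lambda\to\infty}\limsup_{h\to0}\eta_h(\lambda)=0$.
\item Let $0\leq c_h\to c\in[0,\bar g)$. Then $v^h_{c_h}\to v_c$ uniformly. There is a unique finite measure $\mu_c$ with $U*\mu_c=v_c(x)\,dx$. It has mass $M(c)$, is carried by $\Gamma_c\cap\supp g$, and is the weak limit of $\mu^h_{c_h}$.
\item If points are polar for $X$, then $\ell_h(0)/\ell_h(\lambda)\to1$ for every $\lambda>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For L\'evy processes, convergence in law at time $1$ implies convergence in law in the Skorokhod space \cite[Corollary VII.3.6]{JS}. In particular, $U_h\to U$ weakly. Allow $X^h$ to start anywhere in $\R^d$. Then $S^h_\lambda\phi\to S_\lambda\phi$ uniformly for $\phi\in C_0(\R^d)$, and $S_\lambda\phi\to\phi$ uniformly as $\lambda\to\infty$. Lemma \ref{lem:shift}(b) now gives (a).

For (b), we use the usual penalization. Put $\phi=(g-c)_+$. The map $w\mapsto S_\lambda\max(w,\phi)$ is a contraction of $C_0(\R^d)$ with ratio $\lambda/(q+\lambda)$. Iteration from $0$ shows that its fixed point $w$ satisfies $0\leq w\leq v_c$. Moreover, $(q-L)w=\lambda(\phi-w)_+\geq0$, so $w$ is excessive, and $w\geq S_\lambda\phi$. Hence
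\[
w\leq v_c\leq w+\|\phi-S_\lambda\phi\|_\infty.
\]
The same holds for $X^h$, and its fixed point converges uniformly to $w$. Letting $h\to0$ and then $\lambda\to\infty$ gives $v^h_c\to v_c$ uniformly. Since $|v^h_{c_h}-v^h_c|\leq|c_h-c|$, the first assertion follows.

Choose a ball $B$ with $U_h(B)\geq1/(2q)$ for small $h$. Evaluating \eqref{eq:convolution} on $B+\supp g$ and using $v^h_{c_h}\leq\bar g$, we see that the masses of $\mu^h_{c_h}$ are bounded. Every weak limit point $\mu$ is carried by $\Gamma_c\cap\supp g$ and satisfies $U*\mu=v_c(x)\,dx$. The Fourier transform of $U$ is the reciprocal of $q$ plus a characteristic exponent, so it has no zeros. Thus $\mu$ is unique. Its mass is $M(c)$ because $U(\R^d)=1/q$.

For (c), fix $0<s<T$. By polarity and quasi-left-continuity, $\inf_{s\leq t\leq T}|X_t|>0$ almost surely. This infimum is a Skorokhod-continuous functional at paths with no jump at $s$ or $T$. So the time $\tau_h=\inf\{t\geq s:X^h_t=0\}$ satisfies $\p_0[\tau_h\leq T]\to0$ for every $T$. By the strong Markov property,
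\[
\ell_h(0)\leq e^{\lambda s}\ell_h(\lambda)+\E_0[e^{-q\tau_h}]\,\ell_h(0).
\]
Therefore $\limsup\ell_h(0)/\ell_h(\lambda)\leq e^{\lambda s}$. The ratio is at least $1$, and $s>0$ is arbitrary.
\end{proof}

\end{document}
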